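# Step sizes in continuous greedy and Frank–Wolfe: square-root iteration bounds for multilinear submodular maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du (2022) derives three first-order algorithms for submodular maximization, with ratios $1-1/e$, $1/e$ and $1/4$. For multilinear extensions in dimension $n$, he bounds the number of iterations needed to come within $\varepsilon$ of these ratios by $O(n^3/\varepsilon)$, and he asks whether adaptive step sizes can do better. We show that, over convex sets containing the origin, his own step sizes need only $O(\sqrt n/\varepsilon)$ iterations for the first two algorithms and $O(\sqrt n\log n/\varepsilon)$ for the third. If the linear oracle returns extreme points, the first two bounds cannot be improved by any step sizes, even ones chosen with full knowledge of the instance. This holds for large $n$ and small $\varepsilon$, down to $\varepsilon=2^{-n}$ for the first algorithm and $\varepsilon=1/n$ for the second. For the third we prove the weaker lower bound $\Omega(\sqrt{n/\varepsilon})$, down to $\varepsilon=1/n$. Finally, no algorithm that accesses the feasible set only through linear maximization achieves a constant ratio with $o(\sqrt n)$ calls.

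## 1 Introduction

Anyone who implements a continuous-time algorithm must choose its step sizes, and the differential equation offers little advice. This paper determines how much can be gained from that choice in submodular maximization.

The Lyapunov framework of Du (2022) first designs a flow with a good approximation ratio and then discretizes it. Its three examples are continuous greedy, a variant of measured continuous greedy, and Frank–Wolfe. On a uniform time grid with $N$ steps, each has additive error $O(DL/N)$, where $L$ is the smoothness constant and $D$ is the squared diameter of the feasible set. For multilinear extensions, Du deduces a relative error of $O(n^3/N)$. He leaves open whether adaptive step sizes reduce the number of iterations.

Our answer has two parts. The bound for multilinear extensions can be improved by a factor of about $n^{5/2}$ without changing the algorithms. Beyond that, adaptive steps gain at most a constant factor in the worst case for the first two algorithms. The table gives the number of iterations needed to come within $\varepsilon$ of each ratio.

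| Algorithm | Setting | Ratio | Du's step sizes | Any step sizes |
|---|---|---|---|---|
| 1 | monotone | $1-1/e$ | $O(\sqrt n/\varepsilon)$ | $\Omega(\sqrt n/\varepsilon)$ for $\varepsilon\ge2^{-n}$ |
| 2 | non-monotone, down-closed | $1/e$ | $O(\sqrt n/\varepsilon)$ | $\Omega(\sqrt n/\varepsilon)$ for $\varepsilon\ge1/n$ |
| 3 | non-monotone | $1/4$ | $O(\sqrt n\log n/\varepsilon)$ | $\Omega(\sqrt{n/\varepsilon})$ for $\varepsilon\ge1/n$ |

Throughout, the feasible set contains the origin and gradients are exact. The lower bounds assume that $n$ is large, that $\varepsilon$ is below an absolute constant, and that the oracle returns extreme points.

The logarithm in the last row can be avoided by running Algorithm 1 for half of its usual time. For fixed small $\varepsilon$, it follows that $\Theta(\sqrt n)$ linear maximizations are necessary and sufficient in all three settings, among all algorithms with no other access to the feasible set.

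The upper bounds charge the discretization error to a potential function. One step may meet curvature of order $n$, but the average along an increasing trajectory is only of order $\sqrt n$.

The tight lower bounds face a different difficulty. Well-chosen steps can undo their own zigzagging, so curvature alone does not force a loss. We build an instance in which undoing a long step requires slightly inferior vertices, and the time spent on them cannot be recovered.

## 2 Relevant literature

Continuous greedy is analyzed in Calinescu et al. (2011). Measured continuous greedy is due to Feldman et al. (2011), and the variant used here to Bian et al. (2017). The usual analyses bound the error of each step separately. For monotone objectives this gives $O(r/\varepsilon)$ iterations, where $r$ is the largest $\ell_1$-norm of a feasible point. In terms of dimension this is $O(n/\varepsilon)$, the best earlier bound that we know for general convex sets.

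Fewer iterations are possible if the directions exploit explicit matroid or packing constraints (Badanidiyuru and Vondrák, 2014; Chekuri and Quanrud, 2019; Ene et al., 2019). Such methods do more than one linear maximization per iteration. The lower bounds of Li et al. (2020) count rounds of value queries, which is a different resource.

The ratios $1-1/e$ and $1/4$ are optimal in the standard oracle models (Nemhauser and Wolsey, 1978; Mualem and Feldman, 2023). The ratio $1/e$ has been raised to $0.401$ (Buchbinder and Feldman, 2024), to $4/9$ (Aggarwal and Lu, 2026), to $2\sqrt3-3$ (Aggarwal and Du, 2026), and to the optimal constant (Chen et al., 2027). The last paper's randomized algorithm uses $O_\varepsilon(n^{19}\log^6 n)$ linear maximizations. Our subject is the number of iterations, and we improve no ratio.

In convex optimization, zigzagging lower bounds for Frank–Wolfe go back to Canon and Cullum (1968). Sections 4.5 and 4.6 adapt the sparsity argument of Jaggi (2013) and Lan (2013). Section 4.5 also uses the directed-cut structure of Vondrák (2013) and Mualem and Feldman (2023).

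Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open.

## 3 Upper bounds via potential function

Section 3.1 states the result and Section 3.2 constructs the potential function. Sections 3.3–3.5 treat the three examples.

Vector inequalities, the operations $\vee$ and $\wedge$, the product $\odot$, and the parts $g^\pm=\max\{\pm g,0\}$ are coordinatewise. The indicator vector of $S$ is $\mathbf 1_S$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 The three algorithms

**Assumption 1.** The set $C\subseteq[0,1]^n$ is compact and convex, and contains $0$. The objective $F(x)=\mathbb E f(R_x)$ is the multilinear extension of a nonnegative submodular function $f$. Here $R_x$ contains each $i$ independently with probability $x_i$. We write $\mathrm{OPT}=F(x^*)=\max_C F$ and assume $\mathrm{OPT}>0$.

**Definition 1.** Each algorithm starts at $x_0=0$. At step $j$ it chooses $v_j$ to maximize $\langle\nabla F(x_j),v\rangle$.

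- **Algorithm 1** maximizes over $C$ and sets $x_{j+1}=x_j+\delta_jv_j$.
- **Algorithm 2** maximizes over $\{v\in C:v\le\mathbf 1-x_j\}$ and sets $x_{j+1}=x_j+\delta_jv_j$.
- **Algorithm 3** maximizes over $C$ and sets $x_{j+1}=x_j+\delta_j(v_j-x_j)$, with $\delta_j\le1$.

Step sizes are *admissible* if they are nonnegative and keep every iterate in $C$.

Du's step sizes are, respectively, $1-e^{-1/N}$, $e^{-1/N}/N$ and $(N+j)/(N+j+1)^2$. They satisfy the hypotheses of (a), (b) and (d) below. For (d), compare them with the steps $1/(N+j+1)$, for which the product equals $1/2$.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) If $f$ is monotone, Algorithm 1 with a constant step satisfying $1-1/N\le N\delta\le1$ gives $F(x_N)\ge(1-1/e-84\sqrt n/N)\,\mathrm{OPT}$.*

*(b) If $C$ is down-closed, Algorithm 2 with such a step gives $F(x_N)\ge(1/e-84\sqrt n/N)\,\mathrm{OPT}$.*

*(c) Algorithm 1 with $\delta=1/(2N)$ gives $F(x_N)\ge(1/4-84\sqrt n/N)\,\mathrm{OPT}$.*

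*(d) If $0\le\delta_j\le1/N$ and $1/2\le\prod_{j<N}(1-\delta_j)\le1/2+1/N$, Algorithm 3 gives $F(x_N)\ge\big(1/4-O(\sqrt n\ln(2n)/N)\big)\,\mathrm{OPT}$.*

For the rest of Section 3, scale $f$ so that $\mathrm{OPT}=1$. Assume $N\ge4\sqrt n$, since otherwise the claims are trivial. Write $g=\nabla F(x)$ and $A=-\nabla^2F(x)$. The matrix $A$ is entrywise nonnegative and has zero diagonal.

We use three standard facts. First, $\nabla F$ is antitone, so
$$\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle\qquad(x\le y).\tag{1}$$
Second (see Feldman et al., 2011),
$$F(y)\ge1-\|x\|_\infty\quad\text{for }y=x\vee x^*\text{ and for }y=x+(\mathbf 1-x)\odot x^*.\tag{2}$$
Indeed, for $x\ne0$, the function $F$ is concave and nonnegative on the segment from $x^*$ to $x^*+(y-x^*)/\|x\|_\infty$, which lies in the cube. Third, raise to $1$ every coordinate with $g_i<0$ and apply (1). This gives
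$$\sum_i(1-x_i)g_i^-\le F(x).\tag{3}$$

### 3.2 Potential function

Multilinearity limits how fast a single partial derivative can fall.

**Lemma 1.** *Let $x,w\in[0,1]^n$. Suppose that $\|x\|_\infty\le3/4$, or that $f$ is monotone and $x_i\le3/4$. Then*
$$(Aw)_i\le4g_i^++16F(x)+4\langle g^+,w\rangle .$$

*Proof.* Let $x'=x\vee e_i$, and let $w'$ be $w$ with its $i$th coordinate set to zero. By multilinearity,
$$F(x')=F(x)+(1-x_i)g_i,\qquad\langle\nabla F(x'),w'\rangle=\langle g,w'\rangle-(1-x_i)(Aw)_i .$$
If $f$ is monotone, the second quantity is nonnegative, and the claim follows. In the other case $x'+w'/4$ lies in the cube, so (1) gives
$$0\le F(x)+(1-x_i)g_i+\tfrac14\langle g,w'\rangle-\tfrac14(1-x_i)(Aw)_i .$$
Rearrange and use $1-x_i\ge1/4$. ∎

Our potential function is
$$\Pi(x)=2\sqrt n\,\big(F(x)-\langle\nabla F(x),x\rangle\big)+52\sum_i\min\Big\{x_i,\frac3{4\sqrt n}\Big\}.$$
The first term pays for the error on large coordinates, and the second for the error on small ones. The next lemma makes no assumption on how the directions are chosen.

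**Lemma 2.** *Let $x_0=0$ and $x_{j+1}=x_j+\delta v_j$, where $v_j\in C$ and $0\le N\delta\le1$. Suppose that $f$ is monotone or that $\|x_N\|_\infty\le3/4$. Put $F_j=F(x_j)$, $g_j=\nabla F(x_j)$ and $G_j=\langle g_j,v_j\rangle$. There are $E_j\ge0$ such that*
$$F_{j+1}\ge F_j+\delta\min\{G_j,1\}-E_j,\qquad\sum_{j<N}E_j\le\frac{83\sqrt n}{N}.$$

*Proof.* The polygonal path through the iterates lies in $C$. Along it $F\le1$. Also $\|g^-\|_1\le4$, by (3) or by monotonicity.

**Step 1. (Truncate the direction)** Let $w_j=v_j$ if $G_j\le5$, and let $w_j=5v_j/G_j$ otherwise. Then $\langle g_j^+,w_j\rangle\le9$. Define
$$d_j=g_j-\nabla F(x_j+\delta w_j),\qquad E_j=\delta\langle d_j,w_j\rangle .$$
We have $0\le d_j\le g_j-g_{j+1}$. By (1),
$$F(x_j+\delta w_j)\ge F_j+\delta\min\{G_j,5\}-E_j .$$
If $G_j>5$, moving on to $x_{j+1}$ loses at most $\delta\|g_{j+1}^-\|_1\le4\delta$. This proves the first inequality.

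**Step 2. (Charge the large coordinates)** Call $i$ large at step $j$ if $x_{j,i}\ge1/(2\sqrt n)$, and small otherwise. For large $i$ we have $w_{j,i}\le2\sqrt n\,x_{j,i}$. Hence
$$\sum_{i\text{ large}}w_{j,i}d_{j,i}\le2\sqrt n\,\langle x_j,g_j-g_{j+1}\rangle .$$
This is at most the increase of the first term of $\Pi$, because $F_{j+1}-F_j\ge\langle g_{j+1},x_{j+1}-x_j\rangle$.

**Step 3. (Charge the small coordinates)** Since $\delta\le1/(4\sqrt n)$, a small coordinate stays below $3/(4\sqrt n)$ during the step. Integrate Lemma 1 along the segment from $x_j$ to $x_j+\delta w_j$, on which $g\le g_j$. This gives $d_{j,i}\le\delta(4g_{j,i}^++52)$, and so
$$\sum_{i\text{ small}}w_{j,i}d_{j,i}\le36\delta+52\sum_{i\text{ small}}\delta v_{j,i}.$$
The last term is at most the increase of the second term of $\Pi$.

**Step 4. (Telescope)** We have shown that $\langle d_j,w_j\rangle\le\Pi(x_{j+1})-\Pi(x_j)+36\delta$. Moreover $-\langle g_N,x_N\rangle\le3$, so $\Pi(x_N)\le8\sqrt n+39\sqrt n$, while $\Pi(0)\ge0$. Therefore $\sum_jE_j\le\delta(47\sqrt n+36)\le83\sqrt n/N$. ∎

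### 3.3 Example 1: Monotone objective and convex set

By monotonicity and (1), $G_j\ge\langle g_j,x_j\vee x^*-x_j\rangle\ge1-F_j$. Lemma 2 gives $F_{j+1}\ge(1-\delta)F_j+\delta-E_j$. Hence
$$F_N\ge1-(1-\delta)^N-\sum_jE_j\ge1-\frac1e-\frac1N-\frac{83\sqrt n}N .$$
This proves Theorem 1(a).

### 3.4 Example 2: Non-monotone objective and down-closed convex set

Since $v_j\le\mathbf 1-x_j$, we have $1-\|x_j\|_\infty\ge(1-\delta)^j\ge1/4$, so Lemma 2 applies. The direction $x_j\vee x^*-x_j$ is available to the oracle. By (1) and (2), $G_j\ge(1-\delta)^j-F_j$. Thus $F_{j+1}\ge(1-\delta)F_j+\delta(1-\delta)^j-E_j$, and
$$F_N\ge N\delta(1-\delta)^{N-1}-\sum_jE_j\ge\frac{1-1/N}e-\frac{83\sqrt n}N .$$
This proves Theorem 1(b).

By the second case of (2), the same proof covers measured continuous greedy. That algorithm maximizes over the directions $(\mathbf 1-x_j)\odot v$ with $v\in C$, so it needs only linear maximization over $C$ itself.

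### 3.5 Example 3: Non-monotone objective and convex set

First consider Algorithm 1 with $\delta=1/(2N)$. Put $u_j=1-j\delta$, so that $\|x_j\|_\infty\le1-u_j\le1/2$. Write $x^*=(x_j\vee x^*-x_j)+x_j\wedge x^*$. Apply (1) and (2) to the first part and (3) to the second:
$$G_j\ge(u_j-F_j)-(1-u_j)\frac{F_j}{u_j}=u_j-\frac{F_j}{u_j}.$$
Lemma 2 now yields $F_{j+1}/u_{j+1}\ge F_j/u_j+\delta-2E_j$. Summing gives $F_N\ge1/4-\sum_jE_j$, which proves Theorem 1(c).

The trajectory of Algorithm 3 is not increasing, so Step 2 above fails for it. We replace that step by a concentration bound. Let $\ell=\ln(2n)$.

**Lemma 3.** *Let $x,w\in C$ with $\|x\|_\infty\le1/2$. Let $0\le z\le\sqrt n\,x$ and $s^2=\sum_{x_i>0}z_i^2/x_i$. Then*
$$w^\top Az=O\big((1+\langle g^+,w\rangle)(s\sqrt\ell+\sqrt n\,\ell)\big).$$

*Proof.* Let $R=R_x$, $\Delta_i=f(R\cup\{i\})-f(R\setminus\{i\})$ and $W=\sum_iw_i\Delta_i$. Then $\mathbb EW=\langle g,w\rangle$. Differentiating the product measure in direction $z$ gives the usual likelihood-ratio identity
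$$-w^\top Az=\mathbb E[WZ],\qquad Z=\sum_{x_i>0}z_i\frac{\mathbb 1[i\in R]-x_i}{x_i(1-x_i)}.$$

By (3) at the point $\mathbf 1_R$, we have $\sum_{i\notin R}\Delta_i^-\le f(R)$. Since $\Delta_i$ is independent of the event $i\in R$, it follows that $\sum_i\mathbb E\Delta_i^-\le2$. Hence $\mathbb E|W|\le\langle g^+,w\rangle+4$.

The terms of $Z$ are independent, centered and bounded by $\sqrt n$, and their total variance is at most $2s^2$. By Bernstein's inequality, there is $b=O(s\sqrt\ell+\sqrt n\,\ell)$ with $\Pr(|Z|>b)\le n^{-4}$. We may choose $b$ so that this also holds conditionally on any one event $k\in R$, which affects only one term.

For $y\in C$ we have $1\ge F(y/n)\ge\sum_ky_kf(\{k\})/(en)$. Submodularity and nonnegativity give
$$|\Delta_i|\le f(\{i\})+f(\emptyset)+\sum_{k\in R}f(\{k\}).$$
Taking $y=w$ shows that $|W|\le en+n+n\sum_{k\in R}f(\{k\})$. Taking $y=x$ then shows that $\mathbb E\big[|W|;\,|Z|>b\big]\le7n^{-2}$. As $|Z|\le n^{3/2}$, we conclude that $\mathbb E|WZ|\le b\,\mathbb E|W|+7$. ∎

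*Proof of Theorem 1(d).* Put $h_j=-\ln(1-\delta_j)\le2/N\le1/2$ and $t_j=\sum_{i<j}h_i$. Interpolate the iterates by $\dot x=v-x$, where $v=v_j$ on $[t_j,t_{j+1})$. Then $t_N\le\ln2$ and $\|x(t)\|_\infty\le1-e^{-t}\le1/2$.

Let $\psi=\langle g,v-x\rangle=\frac{d}{dt}F(x(t))$ and $Y=\psi+4$. By (1) and (3), $\langle g,x\rangle\le1$ and $\|g^-\|_1\le2$. Consequently $Y\ge1$, $\langle g^+,v\rangle\le Y$ and $\langle g^+,x\rangle\le2$. Within a step,
$$\dot Y=-(v-x)^\top A(v-x)-\psi\ge-v^\top Av-x^\top Ax-Y .$$

Split $v=v'+v''$, where $v'$ keeps the coordinates with $x_i(t)<1/\sqrt n$. Apply Lemma 1 to $v'^\top Av$, and Lemma 3 to $v^\top Av''$ and $x^\top Ax$. We obtain $\dot Y\ge-\Lambda Y$, where
$$0\le\Lambda=O\big(\|v'\|_1+s\sqrt\ell+\sqrt n\,\ell\big),\qquad s^2=\sum_{x_i\ge1/\sqrt n}v_i/x_i .$$

The function $X_i=e^tx_i$ is nondecreasing and at most $1$, and $\dot X_i=e^tv_i$. Whenever $x_i<1/\sqrt n$ we have $X_i<2/\sqrt n$, so $\int\|v'\|_1\,dt\le2\sqrt n$. At all other times $v_i/x_i=\dot X_i/X_i$ and $X_i\ge1/\sqrt n$, so $\int s^2dt\le n\ell$. By Cauchy–Schwarz, the integrals $\Lambda_j=\int_{t_j}^{t_{j+1}}\Lambda\,dt$ sum to $O(\sqrt n\,\ell)$.

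By (1) and (2),
$$\psi(t_j)\ge\langle g_j,x^*-x_j\rangle\ge e^{-t_j}-2F_j,$$
and the right side lies in $[-2,1]$. Since $Y(t)\ge Y(t_j)e^{-\Lambda_j}$ throughout step $j$, we get
$$F_{j+1}\ge(1-2h_j)F_j+h_je^{-t_j}-5h_j\Lambda_j .$$
The function $y(t)=e^{-t}-e^{-2t}$ solves $\dot y=e^{-t}-2y$ and is concave on $[0,\ln2]$. Therefore $y(t_{j+1})\le(1-2h_j)y(t_j)+h_je^{-t_j}$. By induction,
$$F_N\ge y(t_N)-5\sum_jh_j\Lambda_j\ge\frac14-\frac1{N^2}-O\Big(\frac{\sqrt n\,\ell}N\Big).\qquad∎$$

## 4 Lower bounds for arbitrary step sizes

Section 4.1 proves a counting lemma. Section 4.2 designs the instance, apart from one component that Sections 4.3 and 4.4 supply. Section 4.5 treats Algorithm 3, and Section 4.6 treats arbitrary directions.

**Assumption 2.** The oracle returns an extreme point of the set over which it maximizes. Ties between extreme points may be broken in any way.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ under Assumption 2. In each case there is one instance satisfying Assumption 1 on which the bound holds for all admissible step sizes and all $j\le N$.*

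*(a) For Algorithm 1 and $1\le N\le4^n$, with a weighted coverage function and a down-closed polytope,*
$$F(x_j)\le\big(1-1/e-c\min\{1,\sqrt n/N\}\big)\,\mathrm{OPT}.$$

*(b) For Algorithm 2 and $1\le N\le cn^{3/2}$, with a down-closed polytope,*
$$F(x_j)\le\big(1/e-c\min\{1,\sqrt n/N\}\big)\,\mathrm{OPT}.$$

*(c) For Algorithm 3 and $2\le N\le(n-3)/2$,*
$$F(x_j)\le\big(1/4-c\min\{1,n/N^2\}\big)\,\mathrm{OPT}.$$

The last column of the table follows by taking $N$ to be a small multiple of $\sqrt n/\varepsilon$ in (a) and (b), and of $\sqrt{n/\varepsilon}$ in (c).

### 4.1 A counting lemma

Suppose that $M$ counters are raised one at a time. The lemma says that little of their growth can come from steps taken while they are nearly equal.

**Lemma 4.** *Let $M$ be even and $0<\sigma\le1/6$. Start from $\zeta^0=0\in\mathbb R^M$. For $0\le j<N$, step $j$ increases one coordinate $b_j$ by $a_j\ge0$. Suppose that $\mu_j=\min_b\zeta^j_b\le1$ throughout. Call step $j$ balanced if*
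$$\zeta^j_{b_j}-\mu_j\le\sigma\quad\text{and}\quad\sum_b\min\{1,\zeta^j_b-\mu_j\}\le M\sigma .$$
*Then $\sum_{j\text{ balanced}}\min\{1,a_j\}\le14\sigma(N+M)+2$.*

*Proof.* Cover the balanced steps greedily by disjoint windows of $M/2$ consecutive steps, each beginning with a balanced step. There are at most $2N/M+1$ windows.

Consider a window beginning at step $i$. At least $M/2$ coordinates of $\zeta^i$ are at most $\mu_i+2\sigma$. At the start of any step $j$ of the window, one of these is still unchanged. Hence $\mu_j\le\mu_i+2\sigma$.

The quantity $S_j=\sum_b\min\{1,\zeta^j_b-\mu_i\}$ is nonnegative and nondecreasing in the window. At a balanced step, $S_j\le3M\sigma$. Such a step raises a coordinate that is at most $\mu_i+3\sigma\le\mu_i+1/2$, so it increases $S_j$ by at least $\frac12\min\{1,a_j\}$. The balanced steps of the window, apart from the last one, therefore contribute at most $6M\sigma$.

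Let $l$ be the last balanced step of the window. If another window follows, beginning at step $i'$, then
$$\min\{1,a_l\}\le\min\{1,\zeta^{i'}_{b_l}-\mu_l\}\le M\sigma+\mu_{i'}-\mu_l .$$
Over all windows, the differences $\mu_{i'}-\mu_l$ sum to at most $1$. The last balanced step of the final window contributes at most $1$. The total is at most $7M\sigma(2N/M+1)+2$. ∎

### 4.2 Instance design

We treat (a) and (b) together. In case (a) put $\alpha=1-1/e$ and $H(t)=1$. In case (b) put $\alpha=1/e$ and $H(t)=e^{-t}$.

Let $M=2\lfloor\sqrt n/6\rfloor$ and $m=2M$. The ground set consists of:

- blocks $B_1,\dots,B_M$ of size $m$, with union $B$;
- blocks $B'_1,\dots,B'_M$ of size $m$, with union $B'$;
- two elements $o$ and $k$;
- a set $T$ containing the remaining $r\ge n/2$ elements.

Let $U(S)$ be the fraction of the blocks $B_b$ that $S$ misses. At a point equal to $y_b$ on each $B_b$, its multilinear extension is $U(y)=\frac1M\sum_b(1-y_b)^m$. Define $U'$ in the same way from the blocks $B'_b$. Put $u(t)=(1-t/m)^m$ and $\rho_0=10^{-10}$.

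**Definition 2.** A *$\gamma$-clock* is a monotone submodular function $\Gamma:2^{T\cup B}\to[0,1]$, with $\Gamma(\{i\})>\Gamma(\emptyset)$ for all $i$, that has the following property. At points equal to $t/2$ on $T$ and to $y_b$ on each $B_b$, its multilinear extension is
$$\widehat\Gamma=P(t)+\rho(t)\big(u(t)-U(y)\big).$$
Here $P$ and $\rho$ are polynomials with $\rho(0.99)\ge\rho_0$ and, on $[0,1]$,
$$P\le\alpha+\gamma,\qquad P+P'\ge H-\gamma,\qquad\rho>0,\qquad\rho'\le0 .$$

Set
$$\sigma=\frac M{4000(N+M)},\qquad\eta=\frac{\rho_0\sigma}9=\Theta\big(\min\{1,\sqrt n/N\}\big).$$
Assume for now that a $\gamma$-clock with $\gamma\le\eta/200$ exists.

**Step 1. (Specify the instance)** Write $I_o$ and $I_k$ for the indicators of $o\in S$ and $k\in S$. Define
$$f=(1-I_o)\Gamma+\eta(1-U')+\frac\eta{10}I_o+\begin{cases}I_o&\text{in case (a)},\\ I_o(1-I_k)+\frac\eta{100}I_k&\text{in case (b)}.\end{cases}$$
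Every summand is nonnegative and submodular; for the first, this uses the monotonicity of $\Gamma$. In case (a), $f$ is monotone because $\Gamma\le1$, and it is a weighted coverage function if $\Gamma$ is one.

Define two families of vectors,
$$p_b=\tfrac12\mathbf 1_T+\tfrac14\mathbf 1_{B_b}+\tfrac1{4M}\mathbf 1_B+\tfrac14\mathbf 1_{B'_b},\qquad q_b=\tfrac12\mathbf 1_T+\tfrac12\mathbf 1_{B_b}.$$
Let $C_0$ be the down-closure of the convex hull of $e_o$ and all the $p_b$ and $q_b$. Let $C=C_0\times[0,1]$, where the last factor is the coordinate $k$. Then $\mathrm{OPT}\ge F(e_o)\ge1+\eta/10$.

Only the vectors $p_b$ collect the reward $\eta(1-U')$. The vectors $q_b$ correct an imbalance between blocks faster, so the oracle prefers them unless the blocks are nearly level.

**Step 2. (Identify the directions)** We show by induction that the $C_0$-component of every $v_j$ is some $p_b$ or $q_b$. Suppose this has held so far, and let $t$ be the sum of the previous step sizes.

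The current point has $x_o=0$. It equals $t/2$ on $T$, some $y_b$ on $B_b$, and some $y'_b$ on $B'_b$. Admissibility forces $t\le1$. Moreover $y'_b\le y_b\le1/2$, and the average of the $y_b$ is $\bar y=t/m$. Jensen's inequality gives $u(t)\le U(y)$.

All coordinates in $T\cup B\cup B'$ are at most $1/2$ throughout $C$. The extra constraint of Algorithm 2 therefore affects only $k$. In case (b), $\partial_kF>0$ while $x_o=0$, so every step so far has used $v_k=1-x_k$. Hence $1-x_k=\prod_i(1-\delta_i)\le e^{-t}$. In both cases,
$$\partial_oF\le H(t)-\widehat\Gamma+\eta/10.\tag{4}$$

Put $w_b=(1-y_b)^{m-1}$ and $w'_b=(1-y'_b)^{m-1}$. Let $\bar w$ be the average of the $w_b$, and let $K=P'+\rho'(u-U)+\rho u'$. Since $m/M=2$, differentiation gives
$$\langle\nabla F,p_b\rangle=K+\rho\,\frac{w_b+\bar w}2+\frac\eta2w'_b,\qquad\langle\nabla F,q_b\rangle=K+\rho\,w_b.\tag{5}$$

Let $b^*$ minimize $y_b$, and put $w^*=w_{b^*}$. Then $w'_{b^*}\ge w^*\ge(1-\bar y)^{m-1}\ge1/e$. Also $u+u'=-\bar y(1-\bar y)^{m-1}\ge-\bar yw^*$ and $U=\bar w-\frac1M\sum_by_bw_b$. Consequently
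$$u+u'-U+\frac{w^*+\bar w}2\ \ge\ \frac1M\sum_b\Big(\frac12-y_b\Big)(w^*-w_b)\ \ge\ 0 .$$
Together with $\rho'(u-U)\ge0$, this yields
$$\widehat\Gamma+\langle\nabla F,p_{b^*}\rangle\ge P+P'+\frac\eta{2e}\ge H-\gamma+\frac\eta{2e}>H+\frac\eta{10}.$$

By (4), $p_{b^*}$ is strictly better than $e_o$. All partial derivatives on $T\cup B\cup B'$ are positive. Every maximizer over $C_0$ is therefore a convex combination of the $p_b$ and $q_b$. By Assumption 2, the oracle returns one of these vectors. This completes the induction.

**Step 3. (Bound the reward)** Suppose the oracle returns $p_b$ at a time $t\le0.99$. Comparing $p_b$ with $q_{b^*}$ in (5) gives
$$(w^*-w_b)+(w^*-\bar w)\le\eta/\rho_0=\sigma/9.\tag{6}$$
For any block $i$, put $\xi_i=m(y_i-y_{b^*})$. Then $w_i\le w^*(1-\xi_i/m)^{m-1}\le w^*e^{-\xi_i/2}$. Since $w^*\ge1/e$,
$$w^*-w_i\ge\min\{1,\xi_i\}/9.\tag{7}$$

Let $\zeta_i$ be $my_i$ minus half the total length of the $p$-steps taken so far. A step along $p_b$ increases only $\zeta_b$, by $a_j=M\delta_j/2$. A step along $q_b$ also increases only $\zeta_b$. Furthermore $\min\zeta\le t\le1$ and $\zeta_i-\min\zeta=\xi_i$. By (6) and (7), every $p$-step that starts at a time $t\le0.99$ is balanced in the sense of Lemma 4.

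A step along $p_b$ raises $my'_b$ by $a_j$, so it raises $1-U'$ by at most $\min\{1,a_j\}/M$. The steps that start after time $0.99$ have total length at most $0.01$. By Lemma 4, for large $n$, every iterate satisfies
$$1-U'\le\frac{14\sigma(N+M)+2}M+\frac1{200}\le\frac1{100}.$$

**Step 4. (Analyze the approximation ratio)** Every iterate has $x_o=0$ and $\widehat\Gamma\le P\le\alpha+\gamma$. Thus $F(x_j)\le\alpha+\gamma+2\eta/100\le\alpha+\eta/40$. Since $\alpha\ge1/e$ and $\eta\le1$,
$$\frac{F(x_j)}{\mathrm{OPT}}\le\frac{\alpha+\eta/40}{1+\eta/10}\le\alpha-\frac\eta{100}.$$

It remains to construct the two clocks.

### 4.3 Example 1: A clock for the monotone case

Let $\beta_i=\Pr(\mathrm{Bin}(m,2/m)=i)$, and note that $\beta_i\le2^i/i!$. Let $T_i$ consist of the first $i$ elements of $T$. Define the weighted coverage function
$$\Gamma(S)=e^{-2}\sum_{i=1}^r\Big(\frac{2^i}{i!}-\beta_i\Big)\mathbb 1[S\cap T_i\ne\emptyset]+e^{-2}\big(1-U(S)\big).$$
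Since $r>m$, its total weight is at most $1-e^{-2}+e^{-2}\beta_0\le1$, and every singleton has positive value.

We have $\sum_i\beta_i(1-t/2)^i=u(t)$. The multilinear extension therefore has the required form, with
$$\rho=e^{-2},\qquad P(t)=e^{-2}\sum_{i=1}^r\frac{2^i}{i!}\big(1-(1-t/2)^i\big).$$
The infinite version of this series equals $1-e^{-t}$. Hence $P\le1-1/e$ and $P+P'\ge1-\gamma$ on $[0,1]$, where
$$\gamma=\sum_{i>r}\frac{2^i}{i!}\Big(1+\frac i2\Big)\le8^{-n}$$
for large $n$. Thus $\gamma\le\eta/200$ whenever $N\le4^n$, which proves Theorem 2(a).

### 4.4 Example 2: A clock for the non-monotone case

On $[0,2]$, let $G(\tau)=\tau e^{-\tau}$ for $\tau\le1$ and $G(\tau)=1/e$ for $\tau\ge1$. Let $\varphi(\tau)=\frac1{100}\big((1-\tau)^+\big)^4$. With $\tau=2|S\cap T|/r$, define
$$\Gamma(S)=(G+\varphi u)(\tau)-\varphi(\tau)\,U(S).$$

The function $u$ and its first three derivatives are bounded by $1$ in absolute value on $[0,2]$. On $[0,1]$ we therefore have
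$$|(\varphi u)'|\le0.05(1-\tau),\quad|(\varphi u)''|\le0.21,\quad G'\ge(1-\tau)/e,\quad G''\le-1/e .$$
So $G+\varphi u$ is concave and nondecreasing on $[0,2]$, strictly increasing on $[0,1]$, and at most $1/e$.

The set functions $\varphi(\tau)$ and $U$ are nonnegative, nonincreasing and supermodular, and hence so is their product. It follows that $\Gamma$ is monotone and submodular, with $\Gamma(\emptyset)=0$ and $\Gamma\le1/e$. Every singleton has positive value.

For a $C^1$ function $\psi$ on $[0,2]$, let $\widehat\psi(t)=\mathbb E\,\psi\big(\frac2r\mathrm{Bin}(r,t/2)\big)$ be its Bernstein polynomial. Then
$$\widehat\psi\,'(t)=\mathbb E\,\psi'\Big(\tfrac2r\big(\mathrm{Bin}(r-1,t/2)+V\big)\Big),$$
where $V$ is independent and uniform on $[0,1]$. Both random arguments have mean $t+O(1/r)$ and variance $O(1/r)$.

The multilinear extension of $\Gamma$ has the required form, with
$$\rho=\widehat\varphi,\qquad P=\widehat G+\big(\widehat{\varphi u}-\widehat\varphi\,u\big).$$
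Clearly $\rho>0$ and $\rho'\le0$ on $[0,1]$. By convexity, $\rho(0.99)\ge\varphi(0.99)=\rho_0$.

The functions $\varphi$ and $\varphi u$ have three bounded derivatives. By Taylor's theorem, the bracket in $P$ and its derivative are both $O(1/r)$. The function $G'$ is Lipschitz and convex, so $\widehat G=G+O(1/r)$ and, by Jensen's inequality, $\widehat G'\ge G'-O(1/r)$. Finally, $G\le1/e$ and $G+G'=e^{-t}$ on $[0,1]$.

Hence $\Gamma$ is a $\gamma$-clock with $\gamma=O(1/n)$. This is at most $\eta/200$ when $n$ is large and $N\le cn^{3/2}$, which proves Theorem 2(b).

### 4.5 Example 3: Frank–Wolfe

Take $N$ blocks $B_b$ of size $m=\min\{N,\lfloor(n-3)/N\rfloor\}\ge2$, and three further elements $o,k,k'$. Any remaining elements are dummies. Let $Q(S)$ be the number of blocks that $S$ meets, divided by $m$. Put $\kappa=(m-1)/(2eN)$, which is $\Theta(\min\{1,n/N^2\})$. Define
$$f=(1-I_{k'})Q+(1-\kappa/8)\,I_o(1-I_k),$$
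$$C=\mathrm{conv}\big(\{0,\ e_o+e_{k'}\}\cup\{\mathbf 1_{B_b}+e_k+e_{k'}:b\le N\}\big).$$
The function $f$ is nonnegative and submodular, and $\mathrm{OPT}\ge1-\kappa/8$.

Suppose that $e_o+e_{k'}$ has not yet been returned. Then $x_o=0$, the iterate equals some $y_b$ on $B_b$, and $x_k=x_{k'}=s$, where $s=\sum_by_b$. Write $\widehat Q$ for the multilinear extension of $Q$ at this point.

At each of the first $N$ steps some block is still untouched. Its vertex has linear value $1-s-\widehat Q$, whereas $e_o+e_{k'}$ has value $(1-\kappa/8)(1-s)-\widehat Q$. The untouched block is strictly better if $s<1$, and the vertex $0$ is strictly better if $s=1$. So $e_o+e_{k'}$ is never returned.

On $[0,1/m]$, the concave function $z\mapsto(1-(1-z)^m)/m$ has second derivative at most $-(m-1)/e$. By Jensen's inequality,
$$\widehat Q\le\frac Nm\big(1-(1-s/N)^m\big)\le s-\kappa s^2 .$$
Treating $s\le1/4$ and $s\ge1/4$ separately gives
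$$F(x_j)\le s(1-s)(1-\kappa s)\le\frac14-\frac\kappa{16}\le\Big(\frac14-\frac\kappa{32}\Big)\mathrm{OPT}.$$
This proves Theorem 2(c).

### 4.6 Arbitrary directions

The factor $\sqrt n$ is needed even if the linear objectives are chosen freely.

**Theorem 3.** *Let $n=2M^2$. There are a weighted coverage function $f$ and a down-closed polytope $C$, with $\mathrm{OPT}\ge1-1/e$ and $DL\le2M$, such that the following hold.*

*(a) Consider a possibly randomized algorithm that knows $f$ and accesses the feasible set through at most $N$ linear maximizations. Suppose its output is almost surely feasible for every down-closed polytope and every valid oracle. Then, for some oracle for $C$, its output has value at most $N/M$ almost surely.*

*(b) Under Assumption 2, Algorithms 1–3 satisfy $F(x_N)\le N/M$ for all admissible step sizes.*

*Proof.* Take $M$ blocks of size $2M$, and let $f$ be the fraction of blocks met. For $J\subseteq\{1,\dots,M\}$, let $C_J$ be the convex hull of $0$ and the vectors $\frac12\mathbf 1_S$ with $S\subseteq B_b$ and $b\in J$. Let $C=C_{\{1,\dots,M\}}$. The point $\mathbf 1/(2M)$ is feasible and has value at least $1-1/e$. The Hessian is block diagonal with entries of size at most $1/M$, so $L\le2$. Also $D\le M$.

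Each extreme point of $C$ meets at most one block, and the extra constraint of Algorithm 2 is vacuous. This proves (b).

For (a), given a vector $g$, let the oracle for $C_J$ choose the first $b\in J$ maximizing $\sum_{i\in B_b}g_i^+$. It returns half the indicator of $\{i\in B_b:g_i>0\}$. Run the algorithm on $C$, and let $J$ be the set of chosen blocks. With the same random bits, the run on $C_J$ is identical. There are finitely many sets $J$, so the output lies in $C_J$ almost surely. Its value is then at most $|J|/M\le N/M$. ∎

Taking $M=10N$ in (b) gives $F(x_N)\le\frac14\mathrm{OPT}-DL/(400N)$. Adaptive steps therefore cannot improve the order of Du's additive bound $O(DL/N)$ for any of the three algorithms.

## 5 Discussions

The Lyapunov function $a_tF(x)-b_tF(x^*)$ identifies the approximation ratio, but bounding its error one step at a time overestimates the running time. For increasing trajectories, the auxiliary potential $\Pi$ recovers the correct dependence on $n$.

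Multilinearity is essential for the square root. Over the simplex $\{x\ge0:\sum_ix_i\le1\}$, the DR-submodular function $\frac1n\sum_i(1-e^{-nx_i})$ requires $\Omega(n)$ vertices for any constant ratio.

Theorem 2 concerns step sizes and does not cover other ways of choosing directions. It also relies on Assumption 2: on the instance of Section 4.2, an oracle that returned the average of the $p_b$ would reach the target ratio in one step. We have not optimized the constants.

Three questions remain open. The first is the dependence on $\varepsilon$ for Algorithm 3, where our bounds do not match. The second is the optimal dependence on $\varepsilon$ when the linear objectives are chosen freely. The third is whether the optimal ratio for down-closed sets can also be approached with $O_\varepsilon(\sqrt n)$ linear maximizations.

## References

Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

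Aggarwal, V. and Lu, Y. (2026). Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

Badanidiyuru, A. and Vondrák, J. (2014). Fast algorithms for maximizing submodular functions. In *SODA*.

Bian, A., Levy, K., Krause, A., and Buhmann, J. M. (2017). Continuous DR-submodular maximization: Structure and algorithms. In *NeurIPS*.

Buchbinder, N. and Feldman, M. (2024). Constrained submodular maximization via new bounds for DR-submodular functions. In *STOC*.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766.

Canon, M. D. and Cullum, C. D. (1968). A tight upper bound on the rate of convergence of Frank–Wolfe algorithm. *SIAM Journal on Control*, 6(4):509–516.

Chekuri, C. and Quanrud, K. (2019). Submodular function maximization in parallel via the multilinear relaxation. In *SODA*.

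Chen, S., Gao, Y., Lin, K., Sun, X., and Zhang, J. (2027). The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

Du, D. (2022). Lyapunov function approach for approximation algorithm design and analysis: with applications in continuous submodular maximization. arXiv preprint.

Ene, A., Nguyen, H. L., and Vladu, A. (2019). Submodular maximization with matroid and packing constraints in parallel. In *STOC*.

Feldman, M., Naor, J., and Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. In *FOCS*.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *ICML*.

Lan, G. (2013). The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

Li, W., Liu, P., and Vondrák, J. (2020). A polynomial lower bound on adaptive complexity of submodular maximization. In *STOC*.

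Mualem, L. and Feldman, M. (2023). Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. In *AISTATS*.

Nemhauser, G. L. and Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188.

Vondrák, J. (2013). Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304.
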